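# Exact Learning Curves of the Gibbs Posterior for Overparametrized Linear Time-Invariant State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the Gibbs posterior learns a partially observed stochastic linear time-invariant (LTI) system from one trajectory, when the predictor has polynomially many states and a Gaussian prior on its matrices. Let $n$ be the number of states, $\sigma^2/n$ the prior variance of the entries of the state matrix, and $\lambda$ the inverse temperature. We prove, with matching upper and lower bounds, that the excess prediction error is

$$\lambda^{-1+o(1)}\Big(1+\sum_j\min\{\lambda^{b_j},\,n^2\lambda^{-b_j}\}\Big),\qquad b_j=1-\frac{\ln|\mu_j|}{\ln\sigma}.$$

The sum runs over the poles $\mu_j$ of the optimal predictor with $|\mu_j|>\sigma$, which are assumed simple. Each such pole has a phase transition at $n=\lambda^{b_j}$. In smaller models it appears as an eigenvalue of the sampled state matrix, and in larger models it does not. We also compute the order of the PAC-Bayesian complexity term and determine when it gives the correct rate.

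## 1 Introduction

PAC-Bayesian bounds charge a learning algorithm for the Kullback–Leibler (KL) divergence between its posterior and a prior [3]. They can therefore be informative for models with more parameters than data points [4].

Petreczky, Al Ahab and Leth [1] proved such bounds for LTI predictors learned from a single time series of length $N$. For the Gibbs posterior they obtain an excess error of order $N^{-1/2}$, up to logarithms, and they leave the choice of prior open. Their estimate of the KL term is proportional to the number of parameters. If the parameters are the entries of the system matrices, it gives no information beyond about $N^{1/4}$ states.

LTI predictors are also linear recurrent neural networks (RNNs), which are routinely given far more states than the task requires. This paper determines what the Gibbs posterior achieves in that situation and how the answer depends on the prior.

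**Contribution:** We use the Gaussian prior with the usual scaling for RNNs, and let the number of states grow like any positive power of the sample size.

1. We find the exact exponent of the excess prediction error and of the $H_2$ estimation error.
2. We show which poles of the true system the posterior identifies. No identifiability or convexity assumption is placed on the parametrization.
3. We characterize the good priors in this family. Overparametrization leaves the exponent unchanged at every model size if and only if $\sigma$ is at least the spectral radius of the optimal predictor.
4. We find the exact exponent of the KL term. Away from the transitions, it overestimates the error by a power of the sample size as soon as one pole has been identified.

**Related work:** The PAC-Bayesian results for dynamical systems in [1, 2] are upper bounds only. Singular learning theory [5] treats overparametrized models of *fixed* size, and was applied to linear dynamical systems in [6].

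At the other extreme, a linear RNN of *infinite* width behaves like a convolution with exponentially weighted coefficients [7]. This corresponds to a Gaussian process prior of the kind used in regularized system identification [8]. The terms $\lambda^{b_j}$ above are what the theory of such priors [9] suggests, and Appendix B.3 uses its shifted small-ball argument. That limit contains neither the transitions nor the terms $n^2\lambda^{-b_j}$.

Between these extremes, exact posteriors are known for feedforward linear networks [10]. Transitions to feature learning have been derived by statistical physics methods for two-layer networks [11], and [12] develops a mean-field theory of Bayesian RNNs. For linear RNNs, [13] studies signal propagation at finite width before training, and [14] derives scaling laws for stationary prediction. To our knowledge, no earlier theorem gives the learning curve of a recurrent posterior with width and sample size growing together at arbitrary polynomial rates.

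The proofs borrow several ideas from random matrix theory:

- the bound on matrix powers of [15];
- the partial Schur decomposition of [16];
- the determinant criterion for outliers of [17];
- the second moment of the characteristic polynomial, as used in [18].

The function $s$ below is, up to normalization, the known rate function for an outlying Ginibre eigenvalue [19]. Quantifying analytic continuation by the three-circles theorem is classical; see [20].

**Paper Outline:** Section 2 states the problem, Section 3 the results, and Section 4 discusses them. The appendices contain the proofs.

## 2 Problem formulation

### 2.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\varrho(\cdot)$ for the spectral radius. Constants implied by $O(\cdot)$ and $\lesssim$, and constants denoted by $c>0$, never depend on the sample size, the number of states or the temperature.

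For a random quantity $Z$, the statement $Z=\lambda^{a+o(1)}$ means that for every $\epsilon>0$ the probability of $\lambda^{a-\epsilon}\le Z\le\lambda^{a+\epsilon}$ tends to one.

### 2.2 Problem formulation

We use the framework of [1] with the quadratic loss.

**Data generator:** The output $\mathbf y(t)\in\mathbb R^p$ and the input $\mathbf u(t)$, both of positive dimension, form the stationary solution of

$$\mathbf x(t+1)=A_g\mathbf x(t)+K_g\mathbf e_g(t),\qquad \begin{bmatrix}\mathbf y(t)\\ \mathbf u(t)\end{bmatrix}=C_g\mathbf x(t)+\mathbf e_g(t).$$

Here $\varrho(A_g)<1$, and $\mathbf e_g$ is i.i.d. with zero mean and finite fourth moments. The regressor $\mathbf w(t)\in\mathbb R^m$ is either $[\mathbf y^T(t),\mathbf u^T(t)]^T$ or $\mathbf u(t)$.

**Predictor class:** A predictor with $n$ states is a tuple $\theta=(A,B,C,D)$ with $A\in\mathbb R^{n\times n}$. The columns of $D$ that multiply $\mathbf y(t)$ are zero. Its Markov parameters are $\alpha_\theta(0)=D$ and $\alpha_\theta(l)=CA^{l-1}B$. Its predictions from the infinite past and from the zero initial state are

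$$\hat{\mathbf y}_\theta(t)=\sum_{l\ge0}\alpha_\theta(l)\mathbf w(t-l),\qquad \hat{\mathbf y}_\theta(t\mid0)=\sum_{l=0}^t\alpha_\theta(l)\mathbf w(t-l).$$

**Assumption 2.1.** Fix $\sigma\in(0,1)$.

- **(Real)** There is a minimal predictor $\theta_0=(A_0,B_0,C_0,D_0)$ with $\varrho(A_0)<1$ whose error $\mathbf y(t)-\hat{\mathbf y}_{\theta_0}(t)$ is uncorrelated with $\mathbf u(t)$ and with $\mathbf w(t')$ for $t'<t$.
- **(PE)** The spectral density of $\mathbf w$ is bounded below by a positive multiple of the identity.
- **(Simple)** The eigenvalues of $A_0$ of modulus greater than $\sigma$ are algebraically simple.

When $\mathbf w$ includes $\mathbf y$, the predictor $\theta_0$ is the stationary Kalman filter. Its order stays fixed as $n$ grows.

**Measure of prediction accuracy:** The true and empirical errors are

$$\mathcal L(\theta)=\mathbf E\|\mathbf y(t)-\hat{\mathbf y}_\theta(t)\|^2,\qquad \hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}\|\mathbf y(t)-\hat{\mathbf y}_\theta(t\mid0)\|^2 .$$

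The excess error and the squared $H_2$ error are

$$\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L(\theta_0),\qquad K(\theta)=\sum_{l\ge0}\|\alpha_\theta(l)-\alpha_{\theta_0}(l)\|_F^2 .$$

By (Real), $\mathcal E(\theta)=\mathbf E\|\hat{\mathbf y}_\theta(t)-\hat{\mathbf y}_{\theta_0}(t)\|^2$. Parseval's identity and (PE) then give $K\lesssim\mathcal E\lesssim K$.

**The Learning Problem:** Let $\mathbb P$, with expectation $\mathbb E$, be the law under which the free entries of $\theta$ are independent and

$$A_{il}\sim\mathcal N(0,\sigma^2/n),\quad B_{il}\sim\mathcal N(0,1),\quad C_{il}\sim\mathcal N(0,1/n),\quad D_{il}\sim\mathcal N(0,1).$$

As in [1], we only admit uniformly stable predictors. Fix $\gamma$ with $\max\{\sigma,\varrho(A_0)\}<\gamma<1$ and a constant $M$. The prior $\pi$ is $\mathbb P$ conditioned on

$$\Theta_n=\big\{\theta:\ \|A^l\|\le M\gamma^l\ \ \forall l\ge0,\quad \|B\|\le M\sqrt n,\quad \|C\|\le M,\quad \max|D_{il}|\le M\big\}.$$

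We study the Gibbs posterior $\rho(d\theta)\propto e^{-\lambda\hat{\mathcal L}_N(\theta)}\pi(d\theta)$ and a single draw $\theta_\star$ from it.

**Assumption 2.2.** As $N\to\infty$, we have $\lambda=O(N)$, $\ln N=O(\ln\lambda)$, and $\ln n/\ln\lambda\to\nu\in(0,\infty)$.

This covers the choice $\lambda=N^{1/2+o(1)}$ of [1] and the Bayesian choice $\lambda\propto N$.

### 2.3 Constants used in the bounds

**Definition 2.3.** The *slow poles* $\mu_j$ are the eigenvalues of $A_0$ with $|\mu_j|>\sigma$. A complex pole and its conjugate are listed separately, and the index $j$ always refers to slow poles. Put

$$b_j=1-\frac{\ln|\mu_j|}{\ln\sigma}\in(0,1),\qquad b_{\max}=\max_jb_j,$$

$$\psi(\nu)=\max\Big\{0,\ \max_j\min\{b_j,\,2\nu-b_j\}\Big\},\qquad \phi(\nu)=\min\{\nu,b_{\max}\}.$$

If there is no slow pole, set $b_{\max}=\psi=\phi=0$. For a set $J$ of indices, put

$$S_J=\sum_{j\in J}s(\mu_j/\sigma),\qquad s(x)=\tfrac12(|x|^2-1)-\ln|x| .$$

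Note that $0\le\psi\le\phi<1$.

## 3 Main result

**Theorem 3.1 (Main result).** Let Assumptions 2.1 and 2.2 hold, and let $M\ge M_0$, where $M_0$ depends only on $\theta_0$, $\sigma$ and $\gamma$.

**(A) Learning curve.** Each of $E_\rho\mathcal E$, $E_\rho K$, $\mathcal E(\theta_\star)$ and $K(\theta_\star)$ equals

$$\lambda^{-1+\psi(\nu)+o(1)}.$$

**(B) Complexity.** We have $1+\mathrm{KL}(\rho\|\pi)=\lambda^{\phi(\nu)+o(1)}$.

**(C) Identified poles.** Suppose that $\nu$ differs from every $b_j$, and let $J=\{j:b_j>\nu\}$. For every $\epsilon>0$, with probability tending to one, the state matrix of $\theta_\star$ has the following properties:

- for each $j\in J$, it has an eigenvalue within $\lambda^{-(b_j-\psi(\nu))/2+\epsilon}$ of $\mu_j$;
- its other $n-|J|$ eigenvalues have modulus at most $\sigma+\epsilon$.

Moreover, $\mathrm{KL}(\rho\|\pi)/n\to S_J$ in probability.

Probabilities are over the data and, where $\theta_\star$ occurs, over the draw.

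**Intuition behind the proof:** Under the prior, the matrices $CA^lB$ are nearly independent and Gaussian, with variance $\sigma^{2l}$. The data override the prior up to the lag $\ell$ at which $\sigma^{2\ell}=1/\lambda$. The posterior can reproduce a slow mode $\mu_j^l$ in two ways.

It can *imitate* the mode up to lag $\ell$, keeping a typical state matrix. This costs about $(|\mu_j|/\sigma)^{2\ell}=\lambda^{b_j}$ in log-probability. Alternatively, it can *identify* the mode by moving an eigenvalue of $A$ to $\mu_j$, which costs about $n\,s(\mu_j/\sigma)$. The cheaper option wins.

In the second case the prior still pulls the eigenvalue inwards. A displacement $\eta$ gains about $n\eta$, and the remaining states compensate for it at a cost of about $\eta^2\lambda^{b_j}$. Optimizing over $\eta$ gives the term $n^2\lambda^{-b_j}$.

The proof has two main difficulties. First, all other ways of fitting the data must be excluded. We do this by analytic continuation of the transfer function. Second, the terms that determine the error can be much smaller than both $n$ and $\sqrt n$, so a large deviation principle is too coarse. We instead separate off a part of the free energy that does not depend on $\lambda$, and estimate the remainder from both sides.

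**Interpretation:** Oracle inequalities such as those in [1, 3] bound the excess error in terms of

$$\mathcal O_\lambda=\inf_{\rho'}\Big\{E_{\rho'}\mathcal E+\frac{1+\mathrm{KL}(\rho'\|\pi)}{\lambda}\Big\}.$$

**Corollary 3.2.** Under the assumptions of Theorem 3.1, the following hold.

1. **Choice of prior.** If $\sigma\ge\varrho(A_0)$, the excess error is $\lambda^{-1+o(1)}$ for every $\nu$. If $\sigma<\varrho(A_0)$, it has this order if and only if $\nu\le\frac12\min_jb_j$.
2. **Tightness of the oracle bound.** We have $\mathcal O_\lambda=\lambda^{-1+\phi(\nu)+o(1)}$. This exponent equals that of the excess error if and only if $\nu\ge b_{\max}$ or $\nu$ is one of the $b_j$.

## 4 Discussion on the bounds and conclusions

Table 1 specializes the theorem to one slow pole and $\lambda=N$.

**Table 1:** Rates up to factors $N^{o(1)}$, for $n=N^\nu$.

| Model size | Excess error | Oracle quantity $\mathcal O_N$ | Pole identified |
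|---|---|---|---|
| $0<\nu\le b/2$ | $1/N$ | $n/N$ | yes |
| $b/2<\nu<b$ | $n^2/N^{1+b}$ | $n/N$ | yes |
| $\nu>b$ | $N^{b-1}$ | $N^{b-1}$ | no |

The loss from a poor prior can be large. For $\sigma^2=1/3$ and a pole at $0.9$, we have $b\approx0.81$. Small models then learn at rate $N^{-1}$, and very large ones at about $N^{-0.19}$. Raising $\sigma$ to $0.9$ restores the exponent $-1$ at every polynomial size. A good prior therefore need not be concentrated near a realization of the true system. It is enough that its spectral radius covers the true poles.

With several slow poles and a given model size, poles are identified in order of decreasing modulus as data accumulate. Just after each transition, the error decreases faster than $1/N$.

The theorem has limitations. It determines exponents, and its $o(1)$ terms are not explicit. It assumes realizability and the quadratic loss. Repeated slow poles, other scalings of the prior and nonlinear RNNs are not covered.

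## Appendix A: Proof of Theorem 3.1 and Corollary 3.2

Define the free energy

$$F(\beta)=-\ln E_\pi e^{-\beta K}=\inf_{\rho'}\big\{\beta E_{\rho'}K+\mathrm{KL}(\rho'\|\pi)\big\}.\tag{1}$$

The second equality is the Donsker–Varadhan formula [3]. The function $F$ is nonnegative, nondecreasing and concave.

Put $X=A/\sigma$ and $x_j=\mu_j/\sigma$, so that $|x_j|=\sigma^{-b_j}$. Given $R>1$, an *outlier* is an eigenvalue of $X$ of modulus greater than $R$, counted with multiplicity. Given a small $\delta>0$, let $\mathbb D_j$ be the disc of radius $\delta$ about $x_j$.

For a set $J$ of indices, call $X$ *matched* if it has exactly one outlier $y_j$ in each $\mathbb D_j$, $j\in J$, and no other outliers. Define

$$V=\min\Big\{n,\ \sum_{j\in J}\beta^{b_j}|y_j-x_j|^2\Big\}\ \text{ if $X$ is matched},\qquad V=n\ \text{ otherwise}.$$

**Proposition A.1.** Let $[\nu_1,\nu_2]\subset(0,\infty)$ contain no $b_j$. Put $J=\{j:b_j>\nu_2\}$ and

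$$P(\beta)=1+\sum_{j\notin J}\beta^{b_j},\qquad Q(\beta)=1+\sum_{j\in J}n^2\beta^{-b_j}.$$

For every $\epsilon>0$ there are $R\in(1,1+\epsilon)$, $\delta>0$ and numbers $\Lambda_n=nS_J+O(\sqrt n)$, bounded if $J=\emptyset$, such that for all large $n$ and all $\beta\in[n^{1/\nu_2},n^{1/\nu_1}]$,

$$F(\beta)\ge-\ln E_\pi e^{-\beta K+n^{-\epsilon}V}\ge\Lambda_n+n^{-\epsilon}P(\beta)-n^{\epsilon}Q(\beta),\tag{2}$$

$$F(\beta)\le\Lambda_n+n^{\epsilon}P(\beta)-n^{-\epsilon}Q(\beta).\tag{3}$$

The numbers $\Lambda_n$ do not depend on $\beta$.

**Lemma A.2.** There are $c_1,c_2>0$ and $\zeta=O((\ln N)^3/N)$ such that, with probability tending to one, $\frac1N\sum_{t<N}\|\mathbf w(t)\|^2=O(1)$ and

$$c_1K(\theta)-\zeta\le\hat{\mathcal L}_N(\theta)-\hat{\mathcal L}_N(\theta_0)\le c_2K(\theta)+\zeta\qquad\forall\theta\in\Theta_n.$$

These are proved in Appendices B and C, respectively.

**Proof of Theorem 3.1.** Work on the event of Lemma A.2. We have $\lambda\zeta\le\lambda^{o(1)}$ and

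$$\frac{d\rho}{d\pi}\le\exp\big(2\lambda\zeta+F(c_2\lambda)-c_1\lambda K\big).\tag{4}$$

Write $\psi=\psi(\nu)$ and $\phi=\phi(\nu)$. Proposition A.1 applies at $\beta=\lambda^r$ for every $r\ne1$ close enough to $1$. The set $J$ is constant on each side of $r=1$. Since $b_j<1$,

$$\lambda^{\psi-|r-1|-o(1)}\le(P+Q)(\lambda^r)\le\lambda^{\psi+|r-1|+o(1)}.\tag{5}$$

Below, $a>0$ is arbitrarily small, and $\epsilon$ is small in terms of $a$.

*Upper bound in (A).* Let $\beta_0=\lambda^{1-a}$. By (2), (3) and (5), $F(\beta_0)-F(\beta_0/2)\le\lambda^{\psi+2a}$. Concavity gives $F(c_2\lambda)-F(c_1\lambda/2)\lesssim\lambda^{\psi+3a}$. By Jensen's inequality and (4),

$$\tfrac12c_1\lambda E_\rho K\le\ln E_\rho e^{c_1\lambda K/2}\le2\lambda\zeta+F(c_2\lambda)-F(c_1\lambda/2)\lesssim\lambda^{\psi+3a}.$$

Markov's inequality gives the bound for $\theta_\star$.

*Lower bound in (A) when $\psi>0$.* Let $\beta_1=\lambda^{1+a}$ and $\beta_2=\lambda^{1+2a}$. Apply the proposition on one interval covering both values. Then $\Lambda_n$ cancels, and

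$$F(\beta_2)-F(\beta_1)\ge n^{-\epsilon}\big(P(\beta_2)+Q(\beta_1)\big)-n^\epsilon\big(P(\beta_1)+Q(\beta_2)\big).$$

The last bracket is at most $2+\lambda^{-a\min_jb_j}(P(\beta_2)+Q(\beta_1))$. Hence $F(\beta_2)-F(\beta_1)\ge\lambda^{\psi-2a}$ by (5). For $\tau=\lambda^{\psi-1-5a}$, inequality (4) now gives

$$\rho(K\le\tau)\le\exp\big(2\lambda\zeta+F(\beta_1)-F(\beta_2)+\beta_2\tau\big)\to0 .$$

*Lower bound in (A) when $\psi=0$.* Condition $\rho$ on all parameters except one free entry of $D$. The conditional density on $[-M,M]$ is $g(x)\propto e^{-\kappa x^2+\kappa'x}$ with $0<\kappa\lesssim\lambda$. For $|x|\le M-1$ and $0\le v\le1$,

$$g(x+v)+g(x-v)\ge2e^{-\kappa v^2}g(x).$$

Integrating over $v\le\lambda^{-1/2}$ gives $g(x)\lesssim\sqrt\lambda$. Taking $M_0\ge\|D_0\|+2$, we obtain $\rho(K\le\lambda^{-1-a})\lesssim\lambda^{-a/2}$.

In both cases the lower bound on $E_\rho K$ follows. Since $\mathcal E$ and $K$ are comparable, (A) is proved.

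*Part (B).* By (1) and (4), for every $\beta>0$,

$$F(\beta)-\beta E_\rho K\le\mathrm{KL}(\rho\|\pi)\le F(c_2\lambda)+2\lambda\zeta.\tag{6}$$

For $r\neq1$ near $1$, the proposition gives

$$1+F(\lambda^r)=\lambda^{\min\{\nu,\,rb_{\max}\}+o(1)}.\tag{7}$$

Letting $r\downarrow1$ proves the upper bound. The lower bound is trivial if $\phi=0$. Otherwise take $\beta=\lambda^r$ with $r<1$ in (6). The exponent in (7) is at least $r\phi$. The exponent of $\beta E_\rho K$ is $r-1+\psi\le r-1+\phi<r\phi$. Letting $r\uparrow1$ finishes the proof.

*Part (C).* Now the proposition applies at constant multiples of $\lambda$, and $\psi<\nu$. Define $V$ with $\beta=c_1\lambda$. By (2), (3), (4) and Jensen's inequality,

$$n^{-\epsilon}E_\rho V\le\ln E_\rho e^{n^{-\epsilon}V}\le n^\epsilon\lambda^{\psi+o(1)}.$$

Thus $V\le n^{3\epsilon}\lambda^\psi<n$ with probability tending to one. The definition of $V$ gives the claims about the eigenvalues. Finally, (6) with $\beta=\lambda$ gives $\mathrm{KL}(\rho\|\pi)=nS_J+o(n)$. ∎

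**Proof of Corollary 3.2.** The order of $\mathcal O_\lambda$ follows from (1), (7), the monotonicity of $F$, and the comparability of $\mathcal E$ and $K$. The other claims follow from (A) and the identity $\min\{b_j,2\nu-b_j\}=\nu-|\nu-b_j|$. ∎

## Appendix B: Proof of Proposition A.1

### B.1 Auxiliary results

Throughout, $n$ is large. It suffices to prove the proposition with $3\epsilon$ in place of $\epsilon$, for small $\epsilon$. We may therefore assume

$$\beta^{b_j}\ge n^{1+2\epsilon}\quad(j\in J),\qquad P\lesssim n^{1-2\epsilon}.\tag{8}$$

Fix $R_0$, independently of $\epsilon$, with $\max\{1,\varrho(A_0)/\sigma\}<R_0<\gamma/\sigma$. Let $\ell_n=\lceil\ln n/(2\nu_1\ln(1/\sigma))\rceil$. Choose $R\in(1,1+\epsilon)$ close to $1$, and then $\delta$ small, so that:

- $R^4<R_0$ and $R^{\ell_n}\le n^{\epsilon/10}$;
- the closed discs of radius $3\delta$ about the $x_j$ are disjoint and lie in $\{R^4<|x|<R_0\}$;
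- $\sum_{j\in J}\inf_{\mathbb D_j}s\ge S_J-s(R)/2$;
- $b_j':=\dfrac{\ln((|x_j|-3\delta)/R^2)}{\ln(1/(\sigma R^2))}\ge b_j-\epsilon\nu_1$ for all $j$.

Implied constants may depend on these choices. With $X_0=A_0/\sigma$, define

$$G(x)=C(x-X)^{-1}B,\qquad G_0(x)=C_0(x-X_0)^{-1}B_0 .$$

By minimality and (Simple), the residue $\Gamma_j^0$ of $G_0$ at $x_j$ has rank one. We write $\|G\|_r^2$ for the mean of $\|G(x)\|_F^2$ over the circle $|x|=r$. Finally, put

$$q_X(x)=\prod_{\xi\text{ outlier}}(1-\xi/x),\qquad S(X)=\sum_{\xi\text{ outlier}}s(\xi).$$

We repeatedly use the following fact, which follows by diagonalization. If $q$ is a nonnegative quadratic form in a centered Gaussian vector, then

$$\mathbb Eq\le\kappa\quad\Longrightarrow\quad\mathbb Ee^{q/(4\kappa)}\le2.\tag{9}$$

The lemmas below are proved in Appendix C.

**Lemma B.1.**

(a) For each $r>1$ there is $M_r$ such that $\mathcal T_r=\{X:\|X^l\|\le M_rr^l\ \forall l\ge0\}$ has probability at least $1-e^{-cn}$. The same holds for matrices of size $n-k$ with $\mathcal N(0,1/n)$ entries, for fixed $k$.

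(b) There is $M'$ such that the following event $\mathcal G$ has probability at least $1-e^{-(S_J+1)n}$: we have $\|X\|\le M'$, there are at most $M'$ outliers, and $\|q_X(x)(x-X)^{-1}\|\le M'$ for $|x|\ge R^2$.

By (a), $\mathbb P(\Theta_n)$ is bounded away from zero if $M_0$ is large enough. We may thus replace $E_\pi$ by $\mathbb E[\,\cdot\,;\Theta_n]$.

To separate $k$ outliers from the rest of the spectrum, we use block coordinates

$$X=\begin{bmatrix}Y&U\\0&X'\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad C=\begin{bmatrix}C_1&C_2\end{bmatrix},\qquad Y\in\mathbb R^{k\times k}.$$

Under $\mathbb P$, the blocks $U$ and $X'$ have independent $\mathcal N(0,1/n)$ entries. Let $y_i$ be the eigenvalues of $Y$, and put

$$\chi(x)=\det(I-X'/x),\qquad \mathcal I(Y)=\tfrac12(\|Y\|_F^2-k)-\ln|\det Y| .$$

Schur's inequality gives $\mathcal I(Y)\ge\sum_is(y_i)$, with equality exactly when $Y$ is normal. For $k=0$ the first blocks are empty.

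**Lemma B.2.** Fix $k\ge0$. There are numbers $a_n$ with $|\ln a_n|=O(\ln n)$ such that the measure

$$d\mathbb M_k=a_n\,\mathbf 1\{\min_i|y_i|>R\ge\varrho(X')\}\,e^{-n\mathcal I(Y)}|\det Y|^{-k}\prod_i|\chi(y_i)|\;dY\,d\mathbb P(U,X',B,C,D)$$

has the following properties.

(a) If $\varphi(\theta)\ge0$ is invariant under orthogonal changes of the state basis, then $\mathbb E[\varphi;\ X\text{ has exactly }k\text{ outliers}]=\int\varphi\,d\mathbb M_k$.

(b) For each $r\ge1$, we have $\sup_{|x|\ge R}\mathbb E|\chi(x)|^r=O(1)$.

(c) If an event $\mathcal B$ depends only on $(U,X',B,C)$, then

$$\int_{\mathcal B\cap\{\|Y\|\le M'\}}e^{nS(X)}\,d\mathbb M_k\le n^{O(1)}\,\mathbb P(\mathcal B)^{1/2}.$$

From now on $k=|J|$, and $Y$ has one eigenvalue $y_j$ in each $\mathbb D_j$, $j\in J$. Let $Z$ solve $YZ-ZX'=U$. For $l\ge0$, Cauchy's formula gives

$$ZX'^{\,l}=\frac1{2\pi i}\oint_{|x|=R^2}x^l(Y-x)^{-1}U(x-X')^{-1}dx.\tag{10}$$

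With $\tilde B=B_1+ZB_2$, we have

$$\begin{aligned}G(x)&=C_1(x-Y)^{-1}\big(B_1+U(x-X')^{-1}B_2\big)+C_2(x-X')^{-1}B_2\\&=C_1(x-Y)^{-1}\tilde B+(C_2-C_1Z)(x-X')^{-1}B_2 .\end{aligned}\tag{11}$$

The triple $\omega=(Y,\tilde B,C_1)$ therefore determines the residue $\Gamma_j$ of $G$ at $y_j$. Put

$$d_j=|y_j-x_j|+\|\Gamma_j-\Gamma_j^0\|,\qquad d(\omega)=\sum_{j\in J}d_j .$$

Let $h=n^{1/4}\ln n$. Let $\mathcal H$ be the event that $(U,X',B_2)$ satisfies:

- **(H1)** $X'\in\mathcal T_R\cap\mathcal T_{R_0}$, $\|U\|\le2$ and $\|B_2\|\le2\sqrt n$;
- **(H2)** $\|U(x-X')^{-1}B_2\|_{R^2}\le h$ and $\|\chi\|_{R^2}\le e^{h^2}$;
- **(H3)** all singular values of $n^{-1/2}[B_2,X'B_2,\dots,X'^{\,\ell_n}B_2]$ are at least $1/2$.

**Lemma B.3.** $\mathbb P(\mathcal H^c)\le e^{-ch^2}$.

Up to factors $n^{\pm O(1)}$, the density of $\omega$ under $\mathbb M_k$ restricted to $\mathcal H$ is

$$f_n(\omega)=e^{-n\mathcal I(Y)-\frac n2\|C_1\|_F^2}\ \mathbb E\Big[\prod_{j\in J}|\chi(y_j)|\;e^{-\frac12\|\tilde B-ZB_2\|_F^2};\ \mathcal H\Big].$$

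Here $\omega$ is fixed and the expectation is over $(U,X',B_2)$. We define

$$\Lambda_n=-\ln\sup\{f_n(\omega):d(\omega)=0\}.$$

This number does not involve $\beta$. If $J=\emptyset$, it equals $-\ln\mathbb P(\mathcal H)=o(1)$.

Call $\omega$ *admissible* if $\|Y\|$, $\|\tilde B\|/h$ and $\sqrt n\|C_1\|/h$ are bounded by a fixed constant. The constants in the next lemma may depend on that bound.

**Lemma B.4.**

(a) For admissible $\omega$ and $\omega'$,

$$\Big|\ln\frac{f_n(\omega')}{f_n(\omega)}+n\mathcal I(Y')-n\mathcal I(Y)\Big|\lesssim h^2\|Y'-Y\|+h\|\tilde B'-\tilde B\|+h\sqrt n\|C_1'-C_1\|.$$

(b) We have $\Lambda_n=nS_J+O(\sqrt n)$. There are admissible triples $\omega_n$ with $d(\omega_n)=0$ and $f_n(\omega_n)\ge\frac12e^{-\Lambda_n}$, whose state matrices $Y_n$ have only normal limit points.

(c) If $\omega$ is admissible and $d(\omega)$ is small enough, then $\ln f_n(\omega)\le-\Lambda_n+O(n\,d(\omega))$.

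The last lemma transfers accuracy on the unit circle of the original system to accuracy at the slow poles.

**Lemma B.5.** Fix $a>0$. Let $\theta\in\Theta_n$ and $X\in\mathcal G$, and put

$$\Xi=\|q_XG\|_{R^2}^2,\qquad T=1+\beta K+a\,\Xi .$$

(a) If $\mathbb D_j$ contains no outlier, then $T\gtrsim n^{-\epsilon}\beta^{b_j}$.

(b) If $X$ is matched, then $T\gtrsim n^{-\epsilon}\big(P+\sum_{j\in J}\beta^{b_j}d_j^2\big)$.

### B.2 Proof of the lower bound (2)

We bound $\mathbb E[e^{-\beta K+n^{-2\epsilon}V};\Theta_n]$ from above. Take $a$ small enough for the two applications of (9) below.

**Step 1: unmatched matrices are negligible.** Since $V\le n$, the events $\mathcal G^c$ and $\{\beta K>(S_J+1)n\}$ contribute at most $e^{-(S_J+1)n+o(n)}$.

On the rest of $\Theta_n$ we have $\Xi\lesssim n$, hence $T\lesssim n$. By (8) and Lemma B.5(a), each $\mathbb D_j$ with $j\in J$ then contains an outlier. If $X$ is not matched, it has a further outlier, so $S(X)\ge S_J+s(R)/2$. Sum Lemma B.2(c) over the at most $M'+1$ possible numbers of outliers. This shows that the event in question has probability at most $n^{O(1)}e^{-n(S_J+s(R)/2)}$.

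These contributions total at most $e^{-nS_J-cn}\le e^{-\Lambda_n-P}$.

**Step 2: a pointwise inequality.** Let $\Omega$ be the remaining event. On $\Omega$, the matrix $X$ is matched, and (8) and Lemma B.5(b) give $d=o(1)$ uniformly. For any fixed $L$, the same lemma and the inequality between arithmetic and geometric means give

$$T\ge Lnd+n^{-2\epsilon}(P+V)-O(n^\epsilon Q).$$

Hence, on $\Omega$,

$$-\beta K+n^{-2\epsilon}V\le a\Xi-Lnd-n^{-2\epsilon}P+O(n^\epsilon Q).$$

By Lemma B.2(a), and since $Q\ge1$, it remains to show for large $L$ that

$$\int_\Omega e^{a\Xi-Lnd}\,d\mathbb M_k\le e^{-\Lambda_n+O(\ln^4n)}.\tag{12}$$

**Step 3: atypical blocks.** Let

$$\mathcal B=\mathcal H^c\cup\{\|B_1\|>h\}\cup\{\sqrt n\|C_1\|>h\}.$$

By Lemma B.3, $\mathbb P(\mathcal B)\le e^{-ch^2}$. For fixed $X\in\mathcal G$ and $\|C\|\le M$, the variable $\Xi$ is a quadratic form in $B$ with bounded mean. Integrating over $B$ with (9), and then applying Lemma B.2(c), gives

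$$\int_\Omega e^{2a\Xi+nS(X)}d\mathbb M_k\le n^{O(1)}.$$

For large $L$ we have $Ld\ge S_J-S(X)$. The Cauchy–Schwarz inequality and Lemma B.2(c) now bound the part of (12) over $\mathcal B$ by

$$n^{O(1)}e^{-nS_J}\mathbb P(\mathcal B)^{1/4}\le e^{-\Lambda_n}.$$

The last inequality uses $\sqrt n=o(h^2)$.

**Step 4: typical blocks.** On $\Omega\setminus\mathcal B$, the first line of (11) gives

$$\Xi\lesssim\ln^4n+\|C_2(x-X')^{-1}B_2\|_{R^2}^2 .$$

By (H1), the last term is a quadratic form in $C_2$ with bounded mean. The triple $\omega$ does not depend on $C_2$ or $D$, so we can drop the constraints on these two variables and integrate them out using (9).

This bounds the remaining part of (12) by

$$e^{O(\ln^4n)}\int e^{-Lnd(\omega)}f_n(\omega)\,d\omega ,$$

where the integral is over admissible $\omega$ with $d(\omega)=o(1)$. That set has volume at most $n^{O(1)}$. By Lemma B.4(c), the integrand is at most $e^{-\Lambda_n}$ for large $L$. This proves (12), and hence (2). ∎

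### B.3 Proof of the upper bound (3)

We construct a subset of $\Theta_n$ of large $\mathbb M_k$-measure on which $K$ is small.

**Step 1: moving a pole inwards.** If $J=\emptyset$, skip this step and set $\eta=0$. Otherwise let $x_*$ be a pole of smallest modulus among the $x_j$, $j\in J$, and let $b_*$ be its exponent. Let $\Pi_*$ be the real spectral projector of $Y_n$ for $\{x_*,\bar x_*\}$, and let $k_*$ be its rank. Put

$$\eta=n^{1-2\epsilon}\beta^{-b_*}=o(1),\qquad Y_\eta=Y_n(I-\eta\Pi_*).$$

Then

$$\mathcal I(Y_\eta)-\mathcal I(Y_n)=-\eta\big(\operatorname{tr}(Y_n^TY_n\Pi_*)-k_*\big)+O(\eta^2).$$

The limit points of $Y_n$ are normal, so the trace tends to $k_*|x_*|^2>k_*$. The difference is therefore at most $-c\eta$.

Replace $Y_n$ by $Y_\eta$ in $\omega_n$, and consider the ball of radius $1/(n\beta)$ about the resulting triple. Its volume is at least $n^{-O(1)}$. Since $h^2=o(n)$, Lemma B.4(a) gives, on this ball,

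$$\ln f_n(\omega)\ge-\Lambda_n+cn\eta-O(1).\tag{13}$$

**Step 2: the part left to the other states.** Fix $\omega$ in the ball and $(U,X',B_2)\in\mathcal H$. By (11),

$$K=\|D-D_0\|_F^2+\sum_{l\ge0}\sigma^{2l}\|C_2X'^{\,l}B_2-v_l\|_F^2,$$

where $v_l=C_0X_0^lB_0-C_1Y^l\tilde B+C_1ZX'^{\,l}B_2$. These matrices satisfy

$$\|v_l\|\lesssim R^{2l}\ln^2n+\sum_{j\notin J}|x_j|^l+\eta\,l|x_*|^l+\beta^{-1}R_0^l .$$

The first term covers the poles of $G_0$ in $|x|\le1$ and, by (10) and (H2), the matrix $C_1ZX'^{\,l}B_2$. The second covers the slow poles outside $J$. The third accounts for the displacement of $x_*$, and the fourth for the radius of the ball.

Let $\ell=\lceil\ln\beta/(2\ln(1/\sigma))\rceil\le\ell_n$. Up to constant factors, $\sigma^{-2\ell}$ equals $\beta$ and $|x_j|^{2\ell}$ equals $\beta^{b_j}$. Summing geometric series on each side of $\ell$, and using $\eta^2\beta^{b_*}=n^{1-2\epsilon}\eta$, we get

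$$W:=1+\sum_{l\ge0}\min\{1,\beta\sigma^{2l}\}\|v_l\|_F^2\le n^{\epsilon/2}\big(P+n^{1-2\epsilon}\eta\big)=o(n).\tag{14}$$

**Step 3: choosing $C_2$ and $D$.** Let $\Pi$ be the orthogonal projector onto the range of $[B_2,\dots,X'^{\,\ell}B_2]$. By (H3), there is a matrix $C_2^*=C_2^*\Pi$ with

$$C_2^*X'^{\,l}B_2=v_l\quad(l\le\ell),\qquad n\|C_2^*\|_F^2\lesssim W .$$

Consider three independent events.

1. $\sqrt n\|C_2\Pi-C_2^*\|_F\le1/\beta$. This concerns a standard Gaussian vector of dimension $O(\ln n)$, so its probability is at least $e^{-O(W+\ln^2n)}$.
2. $\|C_2(I-\Pi)\|\le2$ and $\sum_{l>\ell}\sigma^{2l}\|C_2(I-\Pi)X'^{\,l}B_2\|_F^2\lesssim(\sigma R)^{2\ell}$. By (H1) and Markov's inequality, this has probability at least $1/2$.
3. $\|D-D_0\|_F\le1/\beta$. This has probability at least $n^{-O(1)}$.

On their intersection, the matrix $D$ and the lags $l\le\ell$ contribute $O(1)$ to $\beta K$. For $l>\ell$, we have $\|C_2\Pi X'^{\,l}B_2\|\lesssim\sqrt W R^l$. Hence

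$$\beta K\lesssim R^{2\ell}W\le n^{\epsilon/5}W .$$

**Step 4: membership in $\Theta_n$.** The matrix $Y$ is within $o(1)$ of a normal matrix with eigenvalues $x_j$, $j\in J$. Cauchy's formula on $|x|=R_0$ gives $\|Y^l\|\lesssim R_0^l$. Together with (H1), this gives $\|X^l\|\lesssim(l+1)R_0^l$. These two constants depend only on $\theta_0$, $\sigma$ and $\gamma$.

We also have $\sigma R_0<\gamma$, $\|B\|\le3\sqrt n$ and $\|C\|\le3$. Thus $\theta\in\Theta_n$ for a suitable $M_0$ independent of $\epsilon$.

Combining Lemma B.2(a), (13), (14) and Step 3, we obtain

$$F(\beta)\le\Lambda_n-cn\eta+n^\epsilon\big(P+n^{1-2\epsilon}\eta\big)\le\Lambda_n+n^\epsilon P-\tfrac c2n\eta .$$

Since $n\eta\gtrsim n^{-2\epsilon}(Q-1)$, this proves (3) with $3\epsilon$ in place of $\epsilon$. ∎

## Appendix C: Proofs of the lemmas

We use two published results for a matrix $X$ with independent $\mathcal N(0,1/n)$ entries.

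- For each fixed $l$, $\limsup_n\|X^l\|\le l+1$ almost surely [15].
- A set of probability at least $1/2$ lies within Frobenius distance $v$ of $X$ with probability at least $1-e^{-nv^2/2}$. This is Gaussian isoperimetry [21].

**Proof of Lemma A.2.** Let $\Delta_l=\alpha_\theta(l)-\alpha_{\theta_0}(l)$ and $\mathbf w^+(t)=\mathbf w(t)\mathbf 1\{t\ge0\}$. Define

$$\Sigma_{il}=\frac1N\sum_{t=0}^{N-1}\mathbf w^+(t-i)\mathbf w^+(t-l)^T-\mathbf E\,\mathbf w(-i)\mathbf w(-l)^T,$$

$$r_l=\frac1N\sum_{t=0}^{N-1}\big(\mathbf y(t)-\hat{\mathbf y}_{\theta_0}(t\mid0)\big)\mathbf w^+(t-l)^T .$$

In $r_0$, set the columns belonging to $\mathbf y$ to zero. Then

$$\hat{\mathcal L}_N(\theta)-\hat{\mathcal L}_N(\theta_0)-\mathcal E(\theta)=\sum_{i,l}\operatorname{tr}(\Delta_i\Sigma_{il}\Delta_l^T)-2\sum_l\operatorname{tr}(\Delta_lr_l^T).\tag{15}$$

Sample covariances of linear processes with summable coefficients and finite fourth moments have variance $O(1/N)$, uniformly in the lags [22, Chapter 7]. The zero initial condition changes them by $O((1+i+l)/N)$ in $L^2$. By (Real), the stationary version of $r_l$ has mean zero.

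Markov's inequality therefore shows that, with probability tending to one,

$$\sum_{i,l\le\ln^2N}\|\Sigma_{il}\|_F^2\le N^{-1/2},\qquad\sum_{l\le\ln^2N}\|r_l\|_F^2\le\frac{\ln^3N}N .$$

By the Cauchy–Schwarz and Markov inequalities, we may also assume that all $\Sigma_{il}$ and $r_l$ have norm at most $N$.

On $\Theta_n$ we have $\|\Delta_l\|\lesssim\sqrt n\gamma^l$, and $n\le N^{O(1)}$. So the terms of (15) with an index above $\ln^2N$ total at most $1/N$. The absolute value of (15) is thus at most

$$N^{-1/4}K+2\sqrt{K\ln^3N/N}+1/N .$$

Since $\mathcal E$ and $K$ are comparable, the two inequalities follow. The bound on $\Sigma_{00}$ gives the remaining claim. ∎

**Proof of Lemma B.1.** (a) Choose $l_0$ with $l_0+3\le r^{l_0}$. The set $\{\|X\|\le3,\ \|X^{l_0}\|\le l_0+2\}$ has probability at least $1/2$. Every matrix within a small fixed distance of it satisfies $\|X\|\le4$ and $\|X^{l_0}\|\le r^{l_0}$, hence $\|X^l\|\le4^{l_0}r^l$ for all $l$. Isoperimetry gives the claim. The case of size $n-k$ follows by rescaling.

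(b) By (a) and isoperimetry, with the stated probability $X=X_1+E$, where $X_1\in\mathcal T_{R^{1/3}}$ and $\|E\|_F^2\le2(S_J+1)$. The resolvent of $X_1$ is bounded by some constant $\kappa$ on $|x|\ge\sqrt R$.

Add to $X_1$ the part of $E$ with singular values below $1/(2\kappa)$. This gives $X=X_2+E_1E_2^T$, where $E_1$ and $E_2$ have bounded norms and a bounded number of columns. The resolvent of $X_2$ is bounded by $2\kappa$ on $|x|\ge\sqrt R$. Let

$$g(x)=\det\big(I-E_2^T(x-X_2)^{-1}E_1\big)=\frac{\det(x-X)}{\det(x-X_2)} .$$

By the Woodbury identity and Cramer's rule, $g(x)$ and $g(x)(x-X)^{-1}$ are analytic and uniformly bounded on $|x|\ge\sqrt R$. Since $g(\infty)=1$, Jensen's formula in the variable $1/x$ bounds the number of outliers.

The function $g/q_X$ is analytic on $|x|\ge\sqrt R$. On the boundary circle each factor of $q_X$ has modulus at least $\sqrt R-1$, so $g/q_X$ is uniformly bounded. It has no zeros in $|x|>R$ and equals $1$ at infinity. Harnack's inequality gives $|g/q_X|\ge c$ on $|x|\ge R^2$, which proves the resolvent bound. ∎

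**Proof of Lemma B.2.** (a) Consider the pairs $(\mathcal V,X)$ in which $\mathcal V$ is a real $k$-dimensional invariant subspace of $X$. They form a vector bundle over the Grassmannian $\mathrm{Gr}(k,n)$. We apply the area formula to the projection $(\mathcal V,X)\mapsto X$.

At $\mathcal V=\mathbb R^k\times0$, an infinitesimal rotation in the direction $E\in\mathbb R^{(n-k)\times k}$ changes the lower left block of $X$ by $EY-X'E$. The other three blocks are the fibre coordinates. The Jacobian is therefore

$$\prod_i|\det(y_i-X')|=|\det Y|^{n-k}\prod_i|\chi(y_i)| .$$

A matrix has a preimage with $\min_i|y_i|>R\ge\varrho(X')$ if and only if it has exactly $k$ outliers, and that preimage is unique. Inserting the Gaussian density and using orthogonal invariance gives (a), with

$$a_n=\Big(\frac n{2\pi e}\Big)^{nk/2}\operatorname{vol}\mathrm{Gr}(k,n),\qquad\operatorname{vol}\mathrm{Gr}(k,n)=\prod_{i=1}^k\frac{|\mathbb S^{n-i}|}{|\mathbb S^{k-i}|}.$$

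Stirling's formula gives $|\ln a_n|=O(\ln n)$.

(b) Distinct principal minors of $X'$ are orthogonal in $L^2$, and a minor of size $l$ has second moment $l!/n^l$. Hence $\mathbb E|\chi(x)|^2\le(1-|x|^{-2})^{-1}$.

On $\mathcal T_{\sqrt R}$, the singular values $\tau_i$ of $I-X'/x$ are at least some $c_0>0$, for all $|x|\ge R$. The function $\sum_i\ln\max\{\tau_i,c_0\}$ dominates $\ln|\chi(x)|$ everywhere and equals it on $\mathcal T_{\sqrt R}$. Its median is therefore bounded above. It is also $(\sqrt n/c_0)$-Lipschitz in the Frobenius norm. By isoperimetry its upper tail is sub-Gaussian, uniformly in $n$ and $x$. This proves (b).

(c) We have $S(X)\le\mathcal I(Y)$ and $|\det Y|\ge1$. By Hölder's inequality and (b), $\mathbb E[\prod_i|\chi(y_i)|;\mathcal B]\lesssim\mathbb P(\mathcal B)^{1/2}$. Now integrate over the bounded set $\|Y\|\le M'$. ∎

**Proof of Lemma B.3.** Condition (H1) fails with probability at most $e^{-cn}$. Given $X'$ and $U$ as in (H1), the square of the first norm in (H2) is a quadratic form in $B_2$ with bounded mean, so (9) applies. The second bound in (H2) follows from Lemma B.2(b) and Markov's inequality.

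For (H3), let $g_1,\dots,g_m$ be the columns of $B_2/\sqrt n$. Recursively, let $z_1,z_2,\dots$ be the Gram–Schmidt orthonormalization of $g_1,g_2,\dots$, and put $g_{i+m}=X'z_i$. The vector $z_i$ is determined by $g_1,\dots,g_i$ and is orthogonal to $z_1,\dots,z_{i-1}$. Hence the $g_i$ are independent $\mathcal N(0,I/n)$ vectors.

Outside an event of probability $e^{-cn^{3/4}}$, we thus have $\|g_i-z_i\|\le n^{-1/8}$ for all $i\le m(\ell_n+1)$. For $i\le m$ and $l\le\ell_n$, telescoping gives

$$X'^{\,l}g_i-z_{i+lm}=\sum_{r=0}^lX'^{\,l-r}(g_{i+rm}-z_{i+rm}).$$

Under (H1), the right side has norm $O(n^{\epsilon/10-1/8}\ln n)$. The matrix in (H3) is therefore within $o(1)$ of one with orthonormal columns. ∎

**Proof of Lemma B.4.** Under (H1), the function $\ln|\chi|$ is harmonic on $|x|>R$ and vanishes at infinity. Suppose $\|\chi\|_{R^2}\le e^\kappa$ with $\kappa\ge1$. Then $\ln|\chi|\le\kappa+O(1)$ on $|x|\ge R^3$, and Harnack's inequality gives

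$$\big|\ln|\chi|\big|+\big|\nabla\ln|\chi|\big|\lesssim\kappa\qquad\text{on }|x|\ge R^4.\tag{16}$$

(a) Admissible matrices $Y$ have bounded norm and separated eigenvalues. Their eigenvalues, and their resolvents on $|x|=R^2$, are therefore Lipschitz functions of $Y$.

On $\mathcal H$, (16) shows that $\sum_j\ln|\chi(y_j)|$ is $O(h^2)$-Lipschitz in $Y$. By (10), $ZB_2$ has norm $O(h)$ and is $O(h)$-Lipschitz in $Y$. The stated bound thus holds for the integrand defining $f_n$ at every point of $\mathcal H$. It therefore holds for $f_n$.

(b) The function $\sum_{j\in J}\Gamma_j^0/(x-x_j)$ has a real realization with normal state matrix, namely its real modal form. Multiply its input matrix by $n^{1/4}$ and its output matrix by $n^{-1/4}$. The resulting triple has $d=0$ and $\mathcal I(Y)=S_J$.

With probability at least $1/2$, the event $\mathcal H$ holds and both norms in (H2) are $O(1)$. In that case $\|ZB_2\|=O(1)$, and $|\chi(x_j)|\ge c$ by (16). Hence $\Lambda_n\le nS_J+O(\sqrt n)$.

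Conversely, Lemma B.2(b) gives $f_n(\omega)\lesssim e^{-n\mathcal I(Y)-n\|C_1\|_F^2/2}$. So $\Lambda_n\ge nS_J-O(1)$.

Now let $\omega_n$ attain at least half of the supremum. The preceding bounds give $\mathcal I(Y_n)\le S_J+O(n^{-1/2})$ and $\|C_1\|\lesssim n^{-1/4}$. The eigenvalues of $Y_n$ are the $x_j$, so $Y_n$ is bounded and its limit points are normal. Finally, $\|ZB_2\|\lesssim h$ on $\mathcal H$. If $\|\tilde B\|/h$ exceeded a large constant, we would get $f_n(\omega_n)\lesssim e^{-nS_J-h^2/2}$, a contradiction.

(c) Let $\Pi_j$ be the spectral projectors of $Y$. They are bounded and have rank one, and $\Gamma_j=C_1\Pi_j\tilde B$.

For small $d$, the matrices $\Gamma_j$ and $\Gamma_j^0$ both have rank one. Factor both using the row and the column through a fixed nonzero entry of $\Gamma_j^0$. The corresponding factors differ by $O(d)$. Hence $E_j\Gamma_jE_j'=\Gamma_j^0$ for some matrices $E_j,E_j'=I+O(d)$. We choose these matrices real for real poles and conjugate for conjugate poles. Then

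$$\omega'=\Big(\sum_{j\in J}x_j\Pi_j,\ \ \sum_{j\in J}\Pi_j\tilde BE_j',\ \ \sum_{j\in J}E_jC_1\Pi_j\Big)$$

is real and admissible, and $d(\omega')=0$. Its components differ from those of $\omega$ by $O(d)$, $O(hd)$ and $O(hd/\sqrt n)$, respectively. By (a),

$$\ln f_n(\omega)\le\ln f_n(\omega')+O(nd)\le-\Lambda_n+O(nd).\qquad∎$$

**Proof of Lemma B.5.** Let $q_0(x)=\prod_j(1-x_j/x)$, with the product over all slow poles. The function

$$\Psi=q_Xq_0\,(G-G_0)$$

is analytic on $|x|>R$, including infinity. Parseval's identity gives $\|\Psi\|_{1/\sigma}^2\lesssim K\le T/\beta$. Also, $\|\Psi\|_{R^2}^2\lesssim1+\Xi\lesssim T$.

By Hölder's inequality applied to the Laurent coefficients, $\ln\|\Psi\|_r$ is convex in $\ln r$. Thus $\|\Psi\|^2_{|x_j|-3\delta}\lesssim T\beta^{-b_j'}$. Cauchy's estimate gives

$$\|\Psi(x)\|^2\lesssim Tn^\epsilon\beta^{-b_j}\qquad\text{for }|x-x_j|\le2\delta.\tag{17}$$

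The function $q_XG$ is analytic at $x_j$, and $q_0$ has a simple zero there. So $\Psi(x_j)$ equals $q_X(x_j)\Gamma_j^0$ times a fixed nonzero scalar, and

$$|q_X(x_j)|^2\lesssim Tn^\epsilon\beta^{-b_j}.\tag{18}$$

If $\mathbb D_j$ contains no outlier, then $|q_X(x_j)|\ge c$. This proves (a).

Suppose now that $X$ is matched. Part (a) applies to all $j\notin J$, and $T\ge1$, so $T\gtrsim n^{-\epsilon}P$.

For $j\in J$, we have $|q_X(x_j)|\gtrsim|y_j-x_j|$, so (18) bounds the error in the pole. On the circle $|x-x_j|=2\delta$ we have $|q_Xq_0|\ge c$. The integral of $G-G_0$ around this circle is $2\pi i(\Gamma_j-\Gamma_j^0)$, so (17) bounds the error in the residue. Together these give $d_j^2\lesssim Tn^\epsilon\beta^{-b_j}$, which proves (b). ∎
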